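# High-SNR Capacity of Gaussian Relay Networks with Strong Independent States Known Only at the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a full-duplex Gaussian relay network of $N$ single-antenna nodes in which every receiver suffers an additive Gaussian state. Only the source knows the states, noncausally. When the states are independent across receivers and much stronger than the signals, we determine the capacity up to a term that vanishes at high SNR. The result holds for almost all channel gains on every directed graph, with or without cycles, in which each relay lies on a path from source to destination. At power $P$ the capacity is $\frac12\log(P/\nu)+o(1)$, where $\nu$ is given by a recursion of convex programs. The formula shows that noise accumulates across the bottlenecks of the network whatever code is used, and that coherent transmission by the relays costs rate on the earlier cuts. The coding scheme also comes within $N/2$ bits of the cut-set bound for all gains, powers and state variances.

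## I. Introduction

We study a Gaussian network in which a source sends a message to a destination through any number of relays. Each receiver hears a linear combination of the transmitted signals, noise, and an additive state that models interference. The source knows all state sequences in advance, and no other node knows any of them. We call this the *relay network with informed source*.

Without relays the state costs nothing [3]. It also costs nothing on the degraded Gaussian relay channel when both source and relay know it [5]. Zaidi, Shamai, Piantanida and Vandendorpe [1], [2] asked what happens when the relay is uninformed. They proposed describing to the relay either the state or the input that an informed relay would send. Their bounds for the general Gaussian model meet as the relay's noise tends to zero or to infinity.

Compress-and-forward was studied for this problem in [6], and some networks with orthogonal components in [8]. For two hops, Song and Devroye [7] came within half a bit of the state-free capacity. For general networks, even without state, the standard results are approximations whose gap grows with the number of nodes [9], [10].

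In this paper we find the capacity to within $o(1)$ at high SNR, for strong independent states and generic gains on any graph whose relays all lie on source–destination paths.

The upper bound must go below the cut-set bound. We expand each bottleneck cut by the telescoping identity used in [4] and, for relays without state, in [11]. Stam's inequality [12] then shows that these cuts draw on one common budget of Fisher information. We also need the best trade-off between the entropy of a sum of inputs and their total correlation. We obtain it by combining Ozarow's auxiliary variable [13], which Kang, Liu and Chong [14] applied to the diamond channel, with a coupling of Bai, Wu and Özgür [16].

The lower bound combines distributed decode–forward [10] with linear relaying [17]. As in the input description of [1], the source plans the relays' codewords in advance. Each relay also filters and forwards the residual left after decoding. The natural filters may be unstable, and we stabilize them with a covering map of a punctured disc.

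In [1] the same state enters both receivers. Our lower bounds apply to that model, but our upper bound needs independent states.

## II. System Model and Definitions

Node $1$ is the source, node $N$ is the destination, and the other nodes are relays. At time $t$, node $k\in\{2,\dots,N\}$ receives

$$Y_{k,t}=\sum_{j=1}^{N-1}g_{kj}X_{j,t}+S_{k,t}+Z_{k,t}.\tag{1}$$

The gains are real and fixed, with $g_{kk}=0$. The variables $S_{k,t}\sim\mathcal N(0,Q)$ and $Z_{k,t}\sim\mathcal N(0,1)$ are mutually independent and independent of the uniform message $W$.

In a code of length $n$, the source input is a function of $W$ and all the states. Relay $k$ forms $X_{k,t}$ from $Y_k^{t-1}$, and the destination estimates $W$ from $Y_N^n$. Each transmitter obeys $\sum_tX_{j,t}^2\le nP$. Unequal powers and noise levels can be absorbed into the gains.

The capacity $C(P,Q)$ is the supremum of the rates achievable with vanishing average error probability. It is at most the cut-set bound $\bar C(P)$ of the state-free network.

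Logarithms are natural, and $\mathbf 1_k$ is the coordinate vector of node $k$. The *total correlation* $\mathrm{TC}$ of a family of random vectors is the relative entropy between their joint law and the product of their marginals.

**Stages.** Draw an edge $j\to k$ when $g_{kj}\ne0$. A *route* is a directed path from $1$ to $N$ without repeated nodes. Unless stated otherwise, **every node is assumed to lie on a route**. A *junction* is a node that lies on every route.

No node can precede a junction $z$ on one route and follow it on another. Nor can an edge lead from a node that precedes $z$ to one that follows it. In either case one could walk from $1$ to $N$ avoiding $z$.

The junctions therefore have a fixed order $1=z_0,z_1,\dots,z_m=N$. The other relays fall into disjoint sets $\mathcal K_1,\dots,\mathcal K_m$, possibly empty, with $\mathcal K_i$ between $z_{i-1}$ and $z_i$. *Stage* $i$ has transmitters $\{z_{i-1}\}\cup\mathcal K_i$ and receivers $\mathcal K_i\cup\{z_i\}$. Every forward edge lies within a stage, while backward edges are unrestricted.

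**Cuts.** For $D\subseteq\{2,\dots,N\}$, let $G_D$ be the matrix of gains from the transmitters outside $D$ to the nodes in $D$. We call $D$ a *cut* if $N\in D$. Stage $i$ has two *bottleneck cuts*, both of rank one:

- its *broadcast cut* consists of the nodes that follow $z_{i-1}$;
- its *multiaccess cut* consists of $z_i$ and the nodes that follow it.

**Definition 1.** The gains are *nondegenerate* if $\operatorname{rank}G_D\ge2$ for every other cut.

This holds for Lebesgue-almost all gains on a given graph. Indeed, if all edges entering a cut share an endpoint, that endpoint is a junction and the cut is a bottleneck. Any other cut is entered by two disjoint edges, so one of its $2\times2$ minors is a nonzero polynomial in the gains.

**Definition 2.** For stage $i$, put

$$\mathbf u_i=(g_{kz_{i-1}})_{k\in\mathcal K_i\cup\{z_i\}},\qquad \mathbf v_i=(g_{z_ij})_{j\in\{z_{i-1}\}\cup\mathcal K_i},\qquad \kappa_i=1-\frac{g_{z_iz_{i-1}}^2}{\|\mathbf u_i\|^2}.$$

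Set $\nu_0=0$ and

$$\nu_i=\min_{\Gamma_i}\left\{\frac{\nu_{i-1}+\|\mathbf u_i\|^{-2}}{\det\Gamma_i}+\frac{\kappa_i}{\mathbf v_i^{\mathsf T}\Gamma_i\mathbf v_i}\right\},\qquad \nu=\nu_m.\tag{2}$$

Here $\Gamma_i$ ranges over the correlation matrices (positive definite, with unit diagonal) indexed by the transmitters of stage $i$.

Each minimization is convex. The minimum is attained because the objective diverges as $\det\Gamma_i\to0$.

## III. The Gaussian Relay Network with Informed Source

**Theorem 1.** *Consider the network (1), with independent states, every node on a route, and nondegenerate gains. As $P\to\infty$ and $Q/P\to\infty$,*

$$C(P,Q)=\frac12\log\frac P\nu+o(1).$$

**Remark 1.** The quantity $\nu_i/P$ acts as the noise-to-signal ratio accumulated up to junction $z_i$. The matrix $\Gamma_i$ describes how coherently stage $i$ transmits. Coherence improves the multiaccess term, but it multiplies all earlier terms by $1/\det\Gamma_i$.

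Theorem 1 follows from Theorems 2 and 4 below. Both proofs use the following notation.

List the distinct bottleneck cuts as $D_1\supset\dots\supset D_L=\{N\}$. If $\mathcal K_i$ is empty, the two cuts of stage $i$ coincide, and we count them once, as a multiaccess cut. The signal entering $D_\ell$ is $\mathbf e_\ell T_\ell$, with $\mathbf e_\ell$ a unit vector and $T_\ell$ a scalar. The table defines these, together with numbers $\Phi_\ell$.

| Cut of stage $i$ | $\mathbf e_\ell$ | $T_\ell$ | $\Phi_\ell$ |
|---|---|---|---|
| broadcast | $\mathbf u_i/\lVert\mathbf u_i\rVert$ | $\lVert\mathbf u_i\rVert X_{z_{i-1}}$ | $\lVert\mathbf u_i\rVert^2\prod_{j\ge i}\det\Gamma_j$ |
| multiaccess | $\mathbf 1_{z_i}$ | $\mathbf v_i^{\mathsf T}X$ | $\mathbf v_i^{\mathsf T}\Gamma_i\mathbf v_i\prod_{j>i}\det\Gamma_j$ |

Each *layer* $\mathcal L_\ell=D_\ell\setminus D_{\ell+1}$, $\ell<L$, is either a set $\mathcal K_i$ or a single junction. In both cases

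$$\mathbf e_\ell=c_\ell\mathbf e_{\ell+1}+s_\ell\mathbf e'_\ell,\qquad T_{\ell+1}=c_\ell T_\ell+\sum_{k\in\mathcal L_\ell}\gamma_kX_k,\tag{3}$$

where the $\gamma_k$ are constants, $\mathbf e'_\ell$ is a unit vector supported on $\mathcal L_\ell$, $s_\ell>0$, and $c_\ell^2+s_\ell^2=1$. For a junction $c_\ell=0$, and for $\mathcal K_i$ we have $s_\ell^2=\kappa_i$. With $w_1=1$ and $w_{\ell+1}=s_\ell^2$, unrolling (2) gives

$$\nu=\min_{\Gamma_1,\dots,\Gamma_m}\sum_{\ell=1}^L\frac{w_\ell}{\Phi_\ell}.\tag{4}$$

### A. Upper Bound on the Capacity

**Theorem 2.** *Let the states be independent and let every node lie on a route. For $P\ge1$ and $Q>0$,*

$$C(P,Q)\le\frac12\log\frac P\nu+O\!\left(P^{-1/3}+\sqrt{P/Q}\right).$$

*The implied constant depends only on the gains, which need not be nondegenerate.*

We first show that Gaussian inputs buy coherence at the lowest price.

**Lemma 1.** *Let $X_1,\dots,X_K$ be random vectors in $\mathbb R^n$ with $\mathbb E\|X_k\|^2\le n$ and total correlation $n\tau<\infty$. Suppose $T=\sum_kv_kX_k$ has finite differential entropy. Then some $K\times K$ correlation matrix $\Gamma$ satisfies*

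$$\det\Gamma\ge e^{-2\tau},\qquad h(T)\le\frac n2\log\left(2\pi e\,\mathbf v^{\mathsf T}\Gamma\mathbf v\right).$$

*Proof.* Write $h(T)=\frac n2\log(2\pi e\mathsf N)$ and fix $\lambda>0$. Talagrand's inequality [15] says that $W_2^2(\mu,\mathcal N(0,I))\le2D(\mu\|\mathcal N(0,I))$, where $W_2$ is the quadratic Wasserstein distance. Applied to the law of $T/\sqrt{\mathsf N}$, it gives a standard Gaussian $\Xi_0$ with $\mathbb E[T\cdot\Xi_0]\ge n\sqrt{\mathsf N}$.

Following [16], take an independent standard Gaussian $\Xi_1$ and put $\Xi=(\Xi_0+\sqrt\lambda\,\Xi_1)/\sqrt{1+\lambda}$. With $\rho_k=\mathbb E[X_k\cdot\Xi]/n$,

$$(\mathbf v^{\mathsf T}\rho)^2\ge\frac{\mathsf N}{1+\lambda},\qquad I(X_1,\dots,X_K;\Xi)\le\frac n2\log\left(1+\frac1\lambda\right).$$

Since $\mathbb E\|\Xi-\rho_kX_k\|^2\le n(1-\rho_k^2)$, we have $I(X_k;\Xi)\ge-\frac n2\log(1-\rho_k^2)$. The conditional total correlation given $\Xi$ is nonnegative, so

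$$\sum_kI(X_k;\Xi)\le n\tau+I(X_1,\dots,X_K;\Xi).$$

Thus $\Psi=\operatorname{diag}(1-\rho_k^2)$ satisfies $\det\Psi\ge e^{-2\tau}/(1+1/\lambda)$.

Let $\Gamma=\Psi+\rho\rho^{\mathsf T}$ and $x=\mathbf v^{\mathsf T}\Psi\mathbf v/(\mathbf v^{\mathsf T}\rho)^2$. Then $\mathbf v^{\mathsf T}\Gamma\mathbf v=(\mathbf v^{\mathsf T}\rho)^2(1+x)$. By Cauchy–Schwarz,

$$\det\Gamma=(1+\rho^{\mathsf T}\Psi^{-1}\rho)\det\Psi\ge(1+1/x)\det\Psi.$$

The function $\log(1+x)+\lambda\log(1+1/x)$ is smallest at $x=\lambda$. Therefore

$$\log\mathbf v^{\mathsf T}\Gamma\mathbf v+\lambda\log\det\Gamma\ge\log\mathsf N-2\lambda\tau.\tag{5}$$

Consider the points of the plane that lie coordinatewise below $(\log\mathbf v^{\mathsf T}\Gamma\mathbf v,\log\det\Gamma)$ for some $\Gamma$. They form a closed convex set, bounded above in both coordinates. A point outside it can be strictly separated from it in a direction $(1,\lambda)$ with $\lambda>0$. By (5), the set contains $(\log\mathsf N,-2\tau)$. ∎

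**Proof of Theorem 2.** Fix codes of rate $R$ with vanishing error probability. Let $\sigma=P^{1/3}$ and $\tilde X_{k,t}=X_{k,t}+\sigma V_{k,t}$, where the $V_{k,t}$ are new independent standard Gaussians. Let $\Theta_\ell$ be $T_\ell$ computed from $\tilde X$ in place of $X$.

*Step 1: one cut.* Fix $\ell$, and write $D=D_\ell$, $Y=Y_D$, $S=S_D$ and $\Theta=\Theta_\ell$. Let $\tilde X_D$ denote the noisy inputs of the relays in $D$.

The power constraints give $\sum_{k\in D}h(Y_k^n)\le h(S^n)+n\eta$, with $\eta=O(\sqrt{P/Q})$. Each $\tilde X_k^n$ is obtained from $Y_k^n$ through a separate channel, so data processing gives

$$h(Y^n)\le h(S^n)+n\eta-\mathrm{TC}(\tilde X_D^n).$$

The noises $V_D$ are independent of $(W,Y^n,\Theta^n)$. Hence

$$-h(Y^n|W)=h(\Theta^n|Y^n,W)-h(Y^n,\Theta^n|W)\le h(\Theta^n|\tilde X_D^n)-h(Y^n,\Theta^n|W).$$

Define

$$U_{\ell,t}=(W,Y^{t-1},\Theta^{t-1},S_{t+1}^n),\qquad \delta_{\ell,t}=h(Y_t,\Theta_t|U_{\ell,t})-h(S_t|U_{\ell,t}).$$

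All these entropies are finite, because second moments are finite and each $(Y_t,\Theta_t)$ contains fresh Gaussian noise. The $\delta_{\ell,t}$ are the increments in $t$ of $h(Y^t,\Theta^t,S_{t+1}^n|W)$, so they sum to $h(Y^n,\Theta^n|W)-h(S^n)$. Fano's inequality now gives, with $\epsilon_n\to0$,

$$n(R-\epsilon_n-\eta)\le h(\Theta^n|\tilde X_D^n)-\mathrm{TC}(\tilde X_D^n)-\sum_t\delta_{\ell,t}.\tag{6}$$

*Step 2: the cuts share a budget.* We claim that, at every time $t$,

$$\sum_\ell w_\ell\,2\pi e\,e^{-2\delta_{\ell,t}}\le1+O(1/\sigma).\tag{7}$$

Fix $t$ and omit it. The current noises $Z\in\mathbb R^{N-1}$ and $V_k$ are jointly independent of the states, the current inputs and all the $U_\ell$. Let $Z_\ell^\parallel=\mathbf e_\ell\cdot Z$, and let $Z_\ell^\perp$ be the projection of $Z$ orthogonal to $\mathbf e_\ell$. Put

$$F_\ell=(U_\ell,Y_{D_\ell},\Theta_\ell),\qquad \mu_\ell=e^{-2I(Z_\ell^\perp;F_\ell)},\qquad J_\ell=\mathbb E\left[\mathbb E[Z_\ell^\parallel\mid F_\ell,Z_\ell^\perp]^2\right].$$

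Both $\mu_\ell$ and $J_\ell$ lie in $[0,1]$.

Write $\Theta_\ell=T_\ell+\sigma_\ell V$, where $V$ is standard Gaussian and $\sigma_\ell$ is a fixed positive multiple of $\sigma$. The inputs of the relays in $D_\ell$ are functions of $U_\ell$. Subtract from $Y$ their contribution, the contribution of $Z_\ell^\perp$, and $\mathbf e_\ell\Theta_\ell$. What remains is

$$S'=S+\mathbf e_\ell(Z_\ell^\parallel-\sigma_\ell V).$$

Adding independent noise cannot reduce entropy, so $h(S'|U_\ell,Z_\ell^\perp)\ge h(S|U_\ell)$. With $O=(S',U_\ell,Z_\ell^\perp)$, the chain rule gives

$$\delta_\ell\ge I(Z_\ell^\perp;F_\ell)+h(\Theta_\ell|O).$$

The Gaussian variable $\Xi=Z_\ell^\parallel+V/\sigma_\ell$ is independent of $Z_\ell^\parallel-\sigma_\ell V$ and has covariance $1$ with $\sigma_\ell V$. Hence $\Theta_\ell=T'+\Xi/\operatorname{Var}\Xi$, with $\Xi$ independent of $(T',O)$. The conditional score of $\Theta_\ell$ given $O$ is therefore $-\mathbb E[\Xi|\Theta_\ell,O]$.

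The pair $(\Theta_\ell,O)$ carries the same information as $(F_\ell,Z_\ell^\perp)$. So the average conditional Fisher information is at most $(\sqrt{J_\ell}+1/\sigma_\ell)^2$. Stam's inequality [12] says that a scalar density with entropy $h$ has Fisher information at least $2\pi e\,e^{-2h}$. Together with Jensen's inequality, it yields

$$2\pi e\,e^{-2\delta_\ell}\le\mu_\ell J_\ell+O(1/\sigma).\tag{8}$$

Next we compare consecutive cuts. By (3), $F_{\ell+1}$ is a function of $F_\ell$ and of the sequences $V_k$, $k\in\mathcal L_\ell$. These sequences are independent of $(F_\ell,Z)$, so

$$I(Z_\ell^\perp;F_\ell)\ge I(Z_\ell^\perp;F_{\ell+1}).$$

Let $Z'=\mathbf e'_\ell\cdot Z$, and let $Z^0$ be the projection of $Z$ orthogonal to both $\mathbf e'_\ell$ and $\mathbf e_{\ell+1}$. Then $Z_{\ell+1}^\perp$ is equivalent to $(Z^0,Z')$, and $Z_\ell^\perp$ is equivalent to $(Z^0,\,s_\ell Z_{\ell+1}^\parallel-c_\ell Z')$.

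Because the relays are strictly causal, $Z'$ is independent of $(F_{\ell+1},Z^0,Z_{\ell+1}^\parallel)$. The standard Gaussian $s_\ell Z_{\ell+1}^\parallel-c_\ell Z'$ thus has mean-square error $1-s_\ell^2J_{\ell+1}$ given $(F_{\ell+1},Z^0)$. It follows that

$$I(Z_\ell^\perp;F_{\ell+1})\ge I(Z_{\ell+1}^\perp;F_{\ell+1})-\tfrac12\log(1-w_{\ell+1}J_{\ell+1}).$$

Hence $w_{\ell+1}\mu_{\ell+1}J_{\ell+1}\le\mu_{\ell+1}-\mu_\ell$. Also $w_1\mu_1J_1\le\mu_1$. Summing gives $\sum_\ell w_\ell\mu_\ell J_\ell\le\mu_L\le1$, and (7) follows from (8).

*Step 3: the cost of correlation.* Put $P'=P+\sigma^2$. Apply Lemma 1 to the vectors $\tilde X_k^n/\sqrt{P'}$ of the transmitters of each stage, obtaining $\Gamma_1,\dots,\Gamma_m$. The total correlation of a family is at least the sum of the total correlations of disjoint subfamilies. Therefore

$$h(\Theta_\ell^n|\tilde X_{D_\ell}^n)-\mathrm{TC}(\tilde X_{D_\ell}^n)\le\frac n2\log(2\pi eP'\Phi_\ell).$$

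For a multiaccess cut, this follows by dropping the conditioning. For a broadcast cut, it follows because the left side equals $h(\Theta_\ell^n)-\mathrm{TC}(\tilde X_{z_{i-1}}^n,\tilde X_{D_\ell}^n)$.

Substituting in (6) and using convexity of the exponential,

$$\frac{e^{2(R-\epsilon_n-\eta)}}{P'\Phi_\ell}\le\frac1n\sum_t2\pi e\,e^{-2\delta_{\ell,t}}.$$

Multiply by $w_\ell$ and sum over $\ell$. By (4) and (7),

$$\nu\,e^{2(R-\epsilon_n-\eta)}\le(P+\sigma^2)\bigl(1+O(1/\sigma)\bigr).$$

Letting $n\to\infty$ completes the proof. ∎

**Remark 2.** The proof is unchanged if the source also receives strictly causal feedback of every channel output. Such feedback therefore does not change the formula of Theorem 1.

### B. Lower Bounds on the Capacity

In this subsection the Gaussian states may have any covariance across nodes. In particular they may all be equal, as in [1].

Let $G_0=(g_{kj})_{k,j=2}^N$, with $g_{kN}=0$. Give each relay a filter $a_k(\zeta)$, a real power series that converges in a neighborhood of the closed unit disc and has $a_k(0)=0$. Put

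$$A=\operatorname{diag}(a_2,\dots,a_{N-1},0),\qquad M=I-G_0A.$$

The filters are *admissible* if $M(\zeta)$ is invertible on the closed disc. Let $\varrho_k(\zeta)$ be the squared norm of row $k$ of $M^{-1}$. We write $\langle\cdot\rangle$ for the average over the unit circle.

**Theorem 3.** *Assume only that every node is reachable from the source. Choose admissible filters, a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_N)$, and an input vector $X'\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Require $\Sigma_{11}<P$ and, at every relay,*

$$\Sigma_{kk}+\left\langle|a_k|^2(\lambda_k+\varrho_k)\right\rangle<P.$$

*For nonempty $D\subseteq\{2,\dots,N\}$, let $\Sigma_{|D}$ be the covariance of the inputs outside $D$ given those in $D$, and put*

$$\mathsf I(D)=\tfrac12\left\langle\log\det\left(G_D\Sigma_{|D}G_D^{\mathsf T}+(M\Lambda M^*)_{DD}\right)\right\rangle-\tfrac12\sum_{k\in D}\langle\log(\lambda_k+\varrho_k)\rangle-\mathrm{TC}(X'_D).$$

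*If every $\mathsf I(D)$ is positive, the capacity is at least $\min_{D\ni N}\mathsf I(D)$.*

**Remark 3.** With $A=0$ these are Gaussian distributed decode–forward rates [10], and the states do not reduce them. We use Poisson codebooks [18] because their law is translation invariant, so the analysis is the same for every state sequence. The source uses a likelihood encoder [19].

**Proof.** Fix $0<R<\min_{D\ni N}\mathsf I(D)$ and a small $\epsilon>0$. We use $B$ blocks of length $n$, each carrying a message of rate $R$. Filters act across blocks, coordinate by coordinate, starting from rest; we denote this action by $*$. Put $\sigma_k^2=\exp\langle\log(\lambda_k+\varrho_k)\rangle$.

*Codebooks.* Each node $k\ge2$ has an independent random forest with $e^{nR_0}$ roots. The constant $R_0$ is chosen below and does not depend on $B$. The children of each vertex at depth $j-1<B$ are the points of an independent Poisson process in $\mathbb R^n$ of intensity

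$$(2\pi e\sigma_k^2)^{-n/2}e^{-n\epsilon}.$$

At a relay, the vertex also carries an independent codeword $X'_k[j]\sim\mathcal N(0,\Sigma_{kk}I)$. At the destination, each point carries an independent uniform message label. A branch thus specifies points $U_k[1],\dots,U_k[B]$ and, at a relay, codewords $X'_k[1],\dots,X'_k[B]$.

*Operation.* The source selects one branch in each forest, with the correct labels at the destination. It first sends each node its root, hop by hop, treating the states as noise. This takes $O(n)$ channel uses independently of $B$, so its cost in rate vanishes as $B\to\infty$.

The source then sends a sequence $X'_1$, and relay $k$ sends

$$X_k=X'_k+a_k*(Y_k-U_k).$$

After block $j$, node $k$ linearly predicts its residual $Y_k[j]-U_k[j]$ from its earlier residuals and subtracts the prediction from $Y_k[j]$. It moves to the unique child within squared distance $n(1+\epsilon)\sigma_k^2$ of the result. A node falls silent if it would otherwise violate its power constraint.

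*Target law.* Fix the messages and the state sequences $s$. Under the target law $\mathbb P$, let $X'$ and an independent sequence $E$ be i.i.d. over blocks and coordinates, with laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Lambda)$. With $G=(g_{kj})$, set

$$U=GX'+s-M*E.$$

As long as all decisions are correct, (1) gives

$$Y-U=E+M^{-1}*Z.\tag{9}$$

Let $p$ be the density under $\mathbb P$ of the relay codewords and the points $U$. Let $\mathsf m$ be the mean density of correctly labelled branch tuples in the forests. It is the product of the root counts, the codeword densities and the Poisson intensities, with a factor $e^{-nR}$ for each point of the destination.

Give each tuple the weight $p/\mathsf m$, and let $\mathcal Z$ be the total weight, so that $\mathbb E\mathcal Z=1$. The source selects a tuple with probability proportional to its weight, declaring an error if $\mathcal Z=0$. It then draws $X'_1$ from its conditional law under $\mathbb P$.

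By the Mecke equation [20, Ch. 4], the same experiment with unnormalized weights is a *planted* experiment. In it, $(X',U)$ is drawn from $\mathbb P$ and inserted as branches into otherwise independent forests. The two experiments differ in total variation by at most $\mathbb E|\mathcal Z-1|$.

*Errors in the planted experiment.* The stationary version of coordinate $k$ of (9) has spectrum $\lambda_k+\varrho_k$, and hence one-step prediction variance $\sigma_k^2$. Starting from rest amounts to revealing all earlier noises, which cannot increase this variance. So the true child passes the test with probability tending to one. The power constraints also hold with probability tending to one.

The other children form an independent Poisson process. The expected number that pass the test is at most $e^{-n\epsilon}(1+\epsilon)^{n/2}\to0$. It remains to prove that $\mathbb E|\mathcal Z-1|\to0$.

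*Second moment.* For two tuples, let $r_k$ be the depth of their last common vertex at node $k$, with $r_k=-1$ if the roots differ. They share $U_k[j]$ for $j\le r_k$ and $X'_k[j]$ for $j\le r_k+1$. Let $p_{\mathbf r}$ be the marginal density of the shared variables. Let $\mathsf m_{\mathbf r}$ collect the corresponding factors of $\mathsf m$, including those for shared roots.

We claim that $R_0$ can be chosen, independently of $B$, so that

$$\frac1n\,\mathbb E_{\mathbb P}\log\frac{\mathsf m_{\mathbf r}}{p_{\mathbf r}}\ge2\qquad\text{for all }\mathbf r\ne(-1,\dots,-1).\tag{10}$$

Granting this, let $\mathcal T$ be the event that $p_{\mathbf r}/\mathsf m_{\mathbf r}\le e^{-n}$ for all these $\mathbf r$. Each log-ratio is a sum of $n$ i.i.d. terms whose law does not depend on $s$. So $\mathbb P(\mathcal T)\to1$ uniformly in $s$.

Let $\mathcal Z'$ be the total weight of the tuples in $\mathcal T$. Then $\mathbb E\mathcal Z'=\mathbb P(\mathcal T)$. Pairs with pattern $\mathbf r$ have mean density at most the product of their two densities $\mathsf m$, divided by $\mathsf m_{\mathbf r}$. Integrating out the unshared variables of the second tuple gives

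$$\mathbb E\mathcal Z'^2\le\sum_{\mathbf r}\mathbb E_{\mathbb P}\left[\frac{p_{\mathbf r}}{\mathsf m_{\mathbf r}};\,\mathcal T\right]\le1+(B+2)^Ne^{-n}.$$

Thus $\mathcal Z'\to1$ in $L^2$ and $\mathcal Z\to1$ in $L^1$.

*Proof of (10).* It suffices to consider one of the $n$ coordinates. Constants in this paragraph and the next two do not depend on $B$ or $\mathbf r$. The set $D=\{k:r_k\ge j\}$ decreases with $j$, so it is constant on each of at most $N$ intervals of blocks. The shared variables are $(X'_D,U_D)$ on these intervals, plus at most one extra symbol $X'_k$ per relay. Since $M^{-1}$ is stable, the precision matrix of $(X',U)$ has bounded norm. Each extra symbol therefore has conditional entropy, given all the other variables, bounded below by a constant.

Take an interval of $b$ blocks with $D$ nonempty. Condition on $X'_D$ in the interval and on all earlier $(X',E)$. The conditional covariance $K_b$ of $U_D$ is at least a fixed positive multiple of the identity, again because $M^{-1}$ is stable. Compare it with the covariance of $b$ samples of the stationary process with spectrum

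$$G_D\Sigma_{|D}G_D^{\mathsf T}+(M\Lambda M^*)_{DD}.$$

The latter exceeds $K_b$ by a positive semidefinite matrix of bounded trace, since the filter coefficients decay exponentially. The two log-determinants therefore differ by at most a constant. Moreover, $b$ samples of a stationary Gaussian process have entropy at least $b$ times its entropy rate. By the chain rule, the interval contributes at least

$$b\left(\mathsf I(D)-|D|\epsilon-R\,1_{\{N\in D\}}\right)-O(1)$$

to the left side of (10). The bracket is positive for small $\epsilon$. At least one root is shared, so the left side is at least $R_0-O(1)$. This proves (10).

The average error probability tends to zero. Fixing the codebooks and the encoder's randomness gives deterministic codes. ∎

**Theorem 4.** *Suppose every node lies on a route and the gains are nondegenerate. As $P\to\infty$, the capacity is at least $\frac12\log(P/\nu)-o(1)$, uniformly over the covariance of the states.*

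The main task is to find the filters. Let $H$ be row $N$ of $M^{-1}$, which carries the noises to the destination. Let $\Delta_\ell$ be the principal minor of $M$ on the relays outside $D_\ell$. Thus $\Delta_1=1$ and $\Delta_L=\det M$.

**Lemma 2.** *Assume the hypotheses of Theorem 4. Let $y_1,\dots,y_L>0$ satisfy $\sum_\ell w_\ell y_\ell=1$ and $c_\ell^2y_{\ell+1}<y_\ell$. For every $\epsilon>0$ there are admissible filters such that no $\Delta_\ell$ vanishes on the closed disc and*

$$\left\langle\log\frac{|H\mathbf e_\ell|^2}{\|H\|^2}\right\rangle\ge\log y_\ell-\epsilon,\qquad\ell=1,\dots,L.$$

*Proof.* The claim is trivial without relays, so let $N\ge3$.

*Step 1: coordinates for $H$.* Take a complex variable $\xi_k$ for each relay. Put $f_L=H_N=1$ and, for $k\in\mathcal L_\ell$,

$$\psi_\ell=c_\ell+s_\ell\sum_{j\in\mathcal L_\ell}e'_{\ell,j}\xi_j,\qquad f_\ell=\psi_\ell f_{\ell+1},\qquad H_k=f_{\ell+1}\xi_k,$$

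$$q_k=\gamma_k+\sum_{j\in\mathcal L_\ell}g_{jk}\xi_j+\sum_{\ell'<\ell}\psi_{\ell'+1}\cdots\psi_\ell\sum_{j\in\mathcal L_{\ell'}}g_{jk}\xi_j,\qquad a_k=\frac{\xi_k}{q_k}.$$

By (3), $H\mathbf e_\ell=f_\ell$ and $(HG_0)_k=f_{\ell+1}q_k$. Hence $HM=\mathbf 1_N^{\mathsf T}$.

Call $\xi$ *regular* if all $q_k$ and all $\Delta_\ell$ are nonzero. This is the nonvanishing of a single polynomial in $\xi$. At a regular point, $H$ is indeed row $N$ of $M^{-1}$.

*Step 2: some regular point has $\psi_\ell=0$ for every $\ell$.* Fix a layer $\mathcal L=\mathcal L_\ell$, and work in the span of $\mathbf e_{\ell+1}$ and the $\mathbf 1_k$, $k\in\mathcal L$. In this space put

$$\mathbf g_k=\gamma_k\mathbf e_{\ell+1}+\sum_{j\in\mathcal L}g_{jk}\mathbf 1_j,\qquad p_{\mathbf x}(a)=\det\left[(\mathbf 1_k-a_k\mathbf g_k)_{k\in\mathcal L},\ \mathbf x\right].$$

Here the $a_k$ are free variables, and each $p_{\mathbf x}$ has degree at most one in each of them. The polynomial $\Delta=p_{\mathbf e_{\ell+1}}$ is the principal minor of $M$ on $\mathcal L$. Write $p=p_{\mathbf e_\ell}$.

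The power series of $p_{\mathbf x}/\Delta$ is a sum over walks through the layer to its exit. Every node of the layer has such a walk, and a shortest walk is determined by its set of nodes, so its monomial cannot cancel. Hence $p_{\mathbf g_k}\not\equiv0$ and $p/\Delta$ is nonconstant.

We next show that $p$ is irreducible and involves every $a_k$. This is immediate if $|\mathcal L|=1$, since then $\Delta=1$. Otherwise choose $a^0$ with $p(a^0)\ne0$. The vectors $\mathbf b_k=\mathbf 1_k-a_k^0\mathbf g_k$ form a basis modulo $\mathbf e_\ell$. Let $\tilde G$ be the matrix of the $\mathbf g_k$ in this basis. Then

$$p(a^0+a)=p(a^0)\det(I-\tilde G\operatorname{diag}a).$$

Suppose no edge of $\tilde G$ leaves a proper nonempty set $\mathcal J\subset\mathcal L$. Then $\mathbf e_\ell$ and the vectors $\mathbf 1_k,\mathbf g_k$, $k\in\mathcal J$, span only $|\mathcal J|+1$ dimensions. The cut $D_\ell\setminus\mathcal J$ would have rank one, contrary to nondegeneracy. So $\tilde G$ is strongly connected.

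Given any split of $\mathcal L$ into two parts, take an edge across it and a shortest return path. They form the only cycle through exactly that set of nodes. The product of the variables on this cycle therefore has a nonzero coefficient in

$$\log\det(I-\tilde G\operatorname{diag}a)=-\sum_{r\ge1}\frac1r\operatorname{tr}(\tilde G\operatorname{diag}a)^r.$$

So $p$ is not a product of polynomials in the two groups of variables. Any factorization of $p$, or any missing variable, would give such a product, because $p$ has degree at most one in each variable.

It follows that $p$ does not divide $\Delta$. Nor does it divide $p_{\mathbf g_k}$, which does not involve $a_k$. By the Nullstellensatz, there is a point $a$ at which $p=0$ while $\Delta$ and all $p_{\mathbf g_k}$ are nonzero. Set $\xi_k=p_{\mathbf 1_k}(a)/\Delta(a)$. Then $\psi_\ell=p/\Delta=0$. Consequently $q_k=p_{\mathbf g_k}/\Delta\ne0$ and $\xi_k/q_k=a_k$.

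Make this choice in every layer. At a junction it gives $a_k=0$, so the junctions can be deleted from each minor $\Delta_\ell$. All remaining edges between layers point backward. Each $\Delta_\ell$ is thus a product of nonzero layer minors, and the point is regular.

*Step 3: rational filters.* Put $\beta_\ell=c_\ell\sqrt{y_{\ell+1}/y_\ell}\in(-1,1)$ and

$$b_\ell(\zeta)=\frac{\zeta^N+\beta_\ell}{1+\beta_\ell\zeta^N},\qquad \phi_1=\sqrt{y_1},\qquad \phi_{\ell+1}=c_\ell b_\ell\phi_\ell+s_\ell^2\sqrt{y_{\ell+1}}.$$

Then $|b_\ell|=1$ on the circle and $\phi_\ell(0)=\sqrt{y_\ell}$.

For $k\in\mathcal L_\ell$, let $d_k$ be the number of nodes on a shortest path within the layer from $k$ to a node $j$ with $\gamma_j\ne0$. For a real vector $\theta$, set

$$\xi_k(\zeta)=\frac{e'_{\ell,k}}{s_\ell}\left(\frac{b_\ell\phi_\ell}{\phi_{\ell+1}}-c_\ell\right)+\theta_k\zeta^{d_k}\frac{\phi_\ell}{\phi_{\ell+1}}.\tag{11}$$

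With $\tilde b_\ell=b_\ell+s_\ell\sum_ke'_{\ell,k}\theta_k\zeta^{d_k}$, this gives

$$\psi_\ell=\frac{\tilde b_\ell\phi_\ell}{\phi_{\ell+1}},\qquad \phi_Lf_\ell=\phi_\ell\,\tilde b_\ell\cdots\tilde b_{L-1}.\tag{12}$$

The vector $\phi_LH$ is holomorphic on the closed disc and polynomial in $\theta$.

From $|x-cx'|^2+s^2|x'|^2=|x'-cx|^2+s^2|x|^2$, valid when $c^2+s^2=1$, we get

$$\|H\|^2=1+\sum_{\ell<L}\frac{|f_\ell-c_\ell f_{\ell+1}|^2}{s_\ell^2}=|f_1|^2+\sum_{\ell<L}\frac{|f_{\ell+1}-c_\ell f_\ell|^2}{s_\ell^2}.$$

At $\theta=0$, it follows that $\|\phi_LH\|^2=\sum_\ell w_\ell y_\ell=1$ on the circle. For any $\epsilon'>0$ and all small $\theta$, therefore,

$$\|\phi_LH\|\le e^{\epsilon'}\ \text{ on the disc},\qquad|\tilde b_\ell|\ge e^{-\epsilon'}\ \text{ on the circle}.\tag{13}$$

Almost every $\theta$ has two further properties.

(a) *Each $a_k$ is holomorphic at $0$ and vanishes there.* The first term of (11) is $O(\zeta^N)$, so $\xi_k=O(\zeta^{d_k})$. It suffices that the coefficient of $\zeta^{d_k-1}$ in $q_k$ be a nonzero polynomial in $\theta$. If $d_k=1$, that coefficient is $\gamma_k$. Otherwise, set all of $\theta$ to zero except $\theta_j$, where $j$ is the next node on a shortest path. The coefficient becomes a nonzero multiple of $\theta_j$.

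(b) *At every zero $\zeta\ne0$ of any $\tilde b_\ell$ in the disc, all $\phi_j$ are nonzero and $\xi(\zeta)$ is regular.* The $\phi_j$ have finitely many zeros, which do not depend on $\theta$, and a generic $\tilde b_\ell$ does not vanish at them. At any other $\zeta\ne0$, the map $\theta\mapsto\xi(\zeta)$ is an affine bijection of $\mathbb C^{N-2}$. By Step 2, the irregular points of the hyperplane $\psi_\ell=0$ have codimension at least two in $\mathbb C^{N-2}$. As $\zeta$ varies, the offending $\theta$ therefore stay in a proper algebraic subset.

Fix a real $\theta$ that satisfies (13), (a) and (b).

*Step 4: stabilization.* Let $\mathcal E$ be the set of nonzero points of the open disc $\mathbb D$ at which some $\phi_j$ vanishes or $\xi(\zeta)$ is irregular. By (a) and its proof, none of the rational functions $q_k,\Delta_\ell$ is identically zero, so $\mathcal E$ is finite. It is closed under conjugation, and by (b) it contains no zero of any $\tilde b_\ell$.

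Let $\varpi:\mathbb D\to\mathbb D\setminus\mathcal E$ be the holomorphic universal covering with $\varpi(0)=0$ and $\varpi'(0)>0$. By uniqueness its coefficients are real. For $r<1$, write $\varpi_r(\zeta)=\varpi(r\zeta)$. The filters $a_k\circ\varpi_r$ are admissible, and none of their minors $\Delta_\ell$ vanishes on the closed disc.

Since $\phi_\ell\circ\varpi_r$ has no zeros, $\langle\log|\phi_\ell\circ\varpi_r|^2\rangle=\log y_\ell$. In view of (12) and (13), it remains to show that

$$\liminf_{r\to1}\langle\log|\tilde b_\ell\circ\varpi_r|\rangle\ge-\epsilon'.\tag{14}$$

Let $\chi_x(\zeta)=(\zeta-x)/(1-\bar x\zeta)$. By the minimum principle, $|\tilde b_\ell|\ge e^{-\epsilon'}\prod_x|\chi_x|$ on the disc, where $x$ runs over the zeros of $\tilde b_\ell$ with multiplicity. For each such $x$, the function $\chi_x\circ\varpi$ is a Blaschke product. This is classical, and we recall the argument.

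Factor $\chi_x\circ\varpi$ as a Blaschke product times a zero-free function $F$ with $|F|\le1$. The zero set $\varpi^{-1}(x)$ is invariant under deck transformations, and hence so is the modulus of the Blaschke product. Thus $-\log|F|$ descends to a harmonic function on $\mathbb D\setminus\mathcal E$ that lies between $0$ and $-\log|\chi_x|$. As $x\notin\mathcal E$, this function is bounded near $\mathcal E$ and extends across it. It tends to zero at the circle, so it vanishes identically.

The logarithmic means of a Blaschke product tend to zero as $r\to1$ [21, Thm. 15.24]. This proves (14). Taking $\epsilon'$ small and $r$ close to $1$ proves the lemma. ∎

**Proof of Theorem 4.** Let the $\Gamma_i$ attain the minima in (2), and put $y_\ell=1/(\nu\Phi_\ell)$. By (4), $\sum_\ell w_\ell y_\ell=1$. At a junction layer $c_\ell=0$. If $\mathcal L_\ell=\mathcal K_i$, then

$$\frac{c_\ell^2y_{\ell+1}}{y_\ell}=\frac{g_{z_iz_{i-1}}^2\det\Gamma_i}{\mathbf v_i^{\mathsf T}\Gamma_i\mathbf v_i}<1,$$

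because comparison with $\Gamma_i=I$ in (2) gives $\mathbf v_i^{\mathsf T}\Gamma_i\mathbf v_i\ge\|\mathbf v_i\|^2>g_{z_iz_{i-1}}^2$. So Lemma 2 applies.

Fix $\epsilon>0$ and take the filters of the lemma. Put $\lambda_N=\epsilon$. At each relay, choose $\lambda_k$ so large that $\langle\log(1+\varrho_k/\lambda_k)\rangle\le\epsilon$. Let

$$\Sigma=(P-P_0)\operatorname{diag}(\Gamma_1,\dots,\Gamma_m),$$

where the constant $P_0$ is large enough for the power conditions of Theorem 3. As $P\to\infty$,

$$\mathsf I(D)=\tfrac12(\operatorname{rank}G_D)\log P+O(1).$$

Every nonempty $D$ has positive rank, so all $\mathsf I(D)$ are eventually positive. By nondegeneracy, the minimum over cuts is eventually attained at a bottleneck cut $D=D_\ell$.

Let $M'$ be the submatrix of $M$ with rows $D$ and columns $D\setminus\{N\}$. Keeping only these columns in $M\Lambda M^*$ shows that the determinant in $\mathsf I(D)$ is at least

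$$\operatorname{Var}(T_\ell|X'_D)\,\bigl|\det[M',\mathbf e_\ell]\bigr|^2\prod_{k\in D\setminus\{N\}}\lambda_k,$$

where $T_\ell$ is computed from $X'$. Our choice of $\Sigma$ gives

$$\operatorname{Var}(T_\ell|X'_D)\,e^{-2\mathrm{TC}(X'_D)}=(P-P_0)\Phi_\ell.$$

By Cramer's rule, $\Delta_LH\mathbf e_\ell$ is the determinant of $M$ with its last column replaced by $\mathbf e_\ell$. On the rows in $D$, the columns of the relays outside $D$ are multiples of $\mathbf e_\ell$, so they can be cleared there. Hence

$$\Delta_LH\mathbf e_\ell=\Delta_\ell\det[M',\mathbf e_\ell].$$

Both minors equal $1$ at the origin and have no zeros in the closed disc, so their logarithmic means vanish. Finally, $\varrho_N=\|H\|^2\ge1$. Combining these facts,

$$\mathsf I(D_\ell)\ge\frac12\log\bigl((P-P_0)\Phi_\ell\bigr)+\frac12\left\langle\log\frac{|H\mathbf e_\ell|^2}{\|H\|^2}\right\rangle-\frac{N\epsilon}2\ge\frac12\log\frac{P-P_0}\nu-N\epsilon.$$

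Since $\epsilon$ is arbitrary, Theorem 3 completes the proof. ∎

### C. Analysis of Some Special Cases

We begin with a consequence of Theorem 3 that needs no asymptotics.

**Corollary 1.** *For every gain matrix, every power $P$ and every state covariance, the capacity is within $N/2$ bits of $\bar C(P)$.*

*Proof.* Take $A=0$, $\Lambda=I$ and $\Sigma=P'I$ with $P'<P$. Then

$$\mathsf I(D)=\tfrac12\log\det(I+P'G_DG_D^{\mathsf T})-\tfrac{|D|}2\log2.$$

If a nonempty set $D'$ of relays has $\mathsf I(D')\le0$, delete those relays. By Fischer's determinant inequality, the new value at any remaining $D$ is at least $\mathsf I(D\cup D')-\mathsf I(D')$. So the minimum over cuts does not decrease.

Repeat until no such set remains. If the minimum over cuts is positive, then all values are positive and all remaining nodes are reachable, so Theorem 3 applies. In every case the capacity is at least the original $\min_{D\ni N}\mathsf I(D)$.

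As in [10], each cut satisfies

$$\bar C(P)\le\tfrac12\log\det(I+PG_DG_D^{\mathsf T})+\tfrac{N-|D|}2\log2.$$

Let $P'\uparrow P$. ∎

At high SNR, the worst loss grows only logarithmically with the size of the network.

**Corollary 2.** *Under the hypotheses and in the limit of Theorem 1,*

$$\bar C(P)-C(P,Q)\le\tfrac12\log(2N-2)+o(1).$$

*A line of $N$ nodes with equal gains loses $\frac12\log(N-1)+o(1)$ relative to its state-free capacity.*

*Proof.* Let $\alpha$ be the least of the numbers $\|\mathbf u_i\|^2$ and $(|\mathcal K_i|+1)\|\mathbf v_i\|^2$. The bottleneck cuts give $\bar C(P)\le\frac12\log(1+\alpha P)$. Taking every $\Gamma_i=I$ gives

$$\alpha\nu\le\sum_i(|\mathcal K_i|+2)\le2N-2.$$

The line with gain $g$ is nondegenerate and has $\nu=(N-1)/g^2$. Its state-free capacity is $\frac12\log(1+g^2P)$. ∎

Uninformed relays can also lose most of their beamforming gain. Let $\mathsf W$ be the Lambert function, defined by $\mathsf W(x)e^{\mathsf W(x)}=x$.

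**Corollary 3.** *Consider $K\ge2$ parallel relays with gain $g\ne0$ from the source, gain $1$ to the destination, and no other links. Theorem 1 applies, and*

$$\frac1\nu\le K\,\mathsf W(g^2).$$

*For fixed $g$, the ratio of the two sides tends to $1$ as $K\to\infty$.*

*Proof.* There is one stage, and every cut that splits the relays has rank two. Let $t$ be the largest eigenvalue of $\Gamma$. Then $\mathbf v^{\mathsf T}\Gamma\mathbf v\le Kt$. Applying $x\le e^{x-1}$ to the other eigenvalues gives $\det\Gamma\le te^{1-t}$. Hence

$$K\nu\ge\min_{t>0}\frac{g^{-2}e^{t-1}+1}t=\frac1{\mathsf W(g^2)},$$

with the minimum at $t=1+\mathsf W(g^2)$. Giving each pair of relays correlation $(t-1)/(K-1)$, and leaving the source uncorrelated, attains this value in the limit. ∎

For example, let $g^2=K\ge3$. Without states, amplify-and-forward achieves $\frac12\log(K^2P/2)+o(1)$. With strong independent states, no scheme exceeds $\frac12\log(PK\log K)+o(1)$.

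### D. Numerical Examples and Discussion

For one relay, with the powers $P_1,P_2$ and noise variances $N_2,N_3$ of [1] in fixed ratios, the rate of Theorem 4 is

$$\max_{0\le\rho<1}\ -\frac12\log\left[\frac{N_3}{N_2+N_3}\left(\frac{N_2}{(1-\rho^2)P_1}+\frac{N_3}{P_1+P_2+2\rho\sqrt{P_1P_2}}\right)\right]-o(1).$$

It is achievable in the common-state model of [1] for every $Q$. In the same regime, the input-description bound [1, Thm. 4] grows only as $\frac14\log P$. The state-description bound [1, Thm. 5] tends to at most the direct-link capacity as $Q\to\infty$.

The table gives the limits of $C-\frac12\log P$ and $\bar C-\frac12\log P$, in bits, for three unit-gain networks with strong independent states.

| Network | $\nu$ | Capacity | Cut-set bound |
|---|---|---|---|
| One relay and a direct link | $(3+2\sqrt2)/8$ | $0.228$ | $0.500$ |
| Two parallel relays | $(2+\sqrt3)/4$ | $0.050$ | $0.500$ |
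| Three hops in a line | $3$ | $-0.792$ | $0$ |

The assumptions on the states enter only in Step 1 of the upper bound. There they ensure that any dependence among the relays' observations is paid for in rate. With correlated states, or with $Q$ comparable to $P$, the observations are dependent already, and we do not determine the capacity. We also leave open degenerate gains and nodes with several antennas.
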